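\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Domain}{\mathcal{D}}
\newcommand{\Ties}{\mathcal{T}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\Alt}{\Lambda_\F}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\hmu}{\hat{\boldsymbol{\mu}}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\pol}{\boldsymbol{\pi}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\kl}{\mathbf{kl}}
\DeclareMathOperator*{\argmax}{arg\,max}
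\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{A Short Proof of Optimality for Pure Exploration\\ in Bandits with Linear Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{carlsson} showed that two algorithms, Constrained Track-and-Stop and Constrained Game Explorer, identify the best policy under known linear constraints with an asymptotically optimal number of samples. We give short proofs of both guarantees. The set of alternative instances, which changes with the current estimate, can be replaced by one fixed compact set: the instances whose optimal policy is not unique. For Track-and-Stop, the result then follows from a single inequality that holds at all times on almost every sample path. The only probabilistic input is an eighth moment, and neither concentration events nor continuity of the optimal allocation are needed. For the game algorithm, the rounds in which the empirical policy is wrong need no separate analysis.
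\end{abstract}

\section{Introduction}

In fixed-confidence \emph{pure exploration}, a learner samples the arms of a bandit until it can answer a question about their means with error probability at most $\delta$. \citet{carlsson} posed the question of which distribution over the arms has the largest expected reward among those obeying given linear constraints. Their main result is that this takes $T_\F(\bmu)\log(1/\delta)$ samples to first order, where $1/T_\F(\bmu)$ is the value of a max-min problem. The lower bound is a standard change of measure. The work lies in showing that Constrained Track-and-Stop (CTnS, their Theorem~3) and Constrained Game Explorer (CGE, their Theorem~4) attain it.

One obstacle is that the inner minimum runs over the instances whose answer differs from the current one. This set jumps whenever the empirically best policy changes. The following example suggests a way around it.

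\begin{example}[A capped arm]
Take three arms and the constraint $\pi_1\le 1/2$. For a mean vector $\blambda$, the best policy gives weight $1/2$ to arm $1$ if it beats both other arms, and gives all remaining weight to the better of arms $2$ and $3$. There are four possible answers, hence four sets of alternatives. However, a path of mean vectors can change its answer only by passing through
\[
\{\blambda:\lambda_2=\lambda_3\}\cup\{\blambda:\lambda_1=\max(\lambda_2,\lambda_3)\},
\]
and this set of ties does not depend on where the path starts.
\end{example}

This leads to the question studied here:

\textit{How much of the analysis remains once the learner is seen as playing against one fixed set of ties?}

\medskip
\noindent\textbf{Our Contributions.} We show that replacing alternatives by ties leaves the objective unchanged (Lemma~\ref{lm:ties}), so that it is globally Lipschitz. We then prove both upper bounds, for the original algorithms and in both exploration scenarios. For CTnS we obtain the exact limit $T_\F(\bmu)$ for every threshold exponent $\alpha$, with a rate (Theorem~\ref{thm:ctns}). This gives the theorem as \citet{carlsson} state it, whereas their proof ends with the bound $\alpha T_\F(\bmu)$. For CGE we obtain their non-asymptotic bound, with the universal constant equal to $16$ (Theorem~\ref{thm:cge}). The upper bounds use only elementary facts about exponential families and, for CGE, the regret bound of AdaGrad.

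\subsection{Related work}

\noindent\textbf{Linear constraints.} The model, the algorithms and the optimality results are due to \citet{carlsson}. Their projection lemma places the most confusing instance on the boundary of the normal cone at the optimal policy, and the first half of our Lemma~\ref{lm:ties} is the same idea. What we add is that the union of all these boundaries serves every instance at once. \citet{dasbasu} and \citet{dasazize} study unknown constraints, which we do not consider.

\medskip
\noindent\textbf{Analyses of Track-and-Stop.} \citet{garivier} prove that the sampling proportions converge. \citet{degennekoolen} extend this to non-unique optimal allocations through Berge's theorem, and \citet{carlsson} follow them. The simplest earlier analysis that we know, and the closest to ours, is that of \citet{poiani}, for allocations over the whole simplex. They compare objective values instead of allocations, using that an infimum of sums dominates the sum of infima. We take this step from them. They run it on a sequence of concentration events for a self-normalized sum, and then invert an implicit bound on the stopping time. We replace that part by one random variable and H\"older's inequality (Table~\ref{tab:compare}). Controlling all empirical means by one random variable is a device from the analysis of top-two sampling by \citet{qin}. The result of \citet{poiani} covers more general queries than ours and has a sharper remainder, with exponent $3/4$ up to logarithms against our $7/8$.

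\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Ingredient & Carlsson et al. & Poiani et al. & Here\\
\midrule
Hemicontinuity and convergence of allocations & yes & no & no\\
Deviation inequality and good events & yes & yes & no\\
Discarding a growing initial phase & yes & yes & no\\
Comparing the empirical and true answers & yes & yes & no\\
\bottomrule
\end{tabular}
\caption{What each proof of the Track-and-Stop upper bound uses.}\label{tab:compare}
\end{table}

\noindent\textbf{Analyses of game algorithms.} The combination of tracking, regret and optimism in our CGE proof is that of \citet{degenne}. They run one learner per answer and bound the number of rounds with a wrong empirical answer in a second argument. \citet{carlsson} adapt that argument, which calls for regret bounds on subsequences of rounds. A tie is a legitimate move against the true instance whatever the empirical answer, so we need no second argument and apply the regret bound once.

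\section{Problem formulation}

There are $K\ge2$ arms with unknown mean vector $\bmu$. The feasible policies form a known polytope $\F=\{\pol\in\Delta_{K-1}:B\pol\le\boldsymbol{c}\}$ inside the probability simplex. We exclude the trivial case in which $\F$ is a single point. A policy is \emph{optimal for $\bx$} if it maximizes $\bx^\top\pol$ over $\F$, and $\pol^*_{\bx}$ denotes any such policy. A learner pulls one arm per round, stops at a time $\tau$, and recommends a policy. It explores with allocations from a set $\Pi$, in one of two ways:
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Scenario 1: End-of-time constraint.} $\Pi=\Delta_{K-1}$.
\item \textbf{Scenario 2: Anytime constraint.} $\Pi=\F$.
\end{itemize}
\smallskip
We work under the assumptions of \citet{carlsson}:
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Assumption 1:} Rewards come from a one-parameter exponential family whose members are $\sigma^2$-sub-Gaussian.
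\item \textbf{Assumption 2:} $\bmu\in\Domain=J^K$, where $J=[\mu_{\min},\mu_{\max}]$ is a non-degenerate interval of means of the family.
\item \textbf{Assumption 3:} Exactly one policy is optimal for $\bmu$.
\end{itemize}
\smallskip
A learner is \emph{$\delta$-PAC} if, on every such instance, it stops almost surely and recommends $\pol^*_{\bmu}$ with probability at least $1-\delta$.

Both algorithms project onto allocations with positive coordinates, so they presuppose some $\bu\in\Pi$ with $\rho\triangleq\min_a u_a>0$. This loses no generality. If there is no such $\bu$, then by convexity some arms have weight zero throughout $\F$, and they can be deleted.

\medskip
\noindent\textbf{Notations.} We write $d(x,y)$ for the KL-divergence between the distributions with means $x$ and $y$, and $\kl$ for its Bernoulli version. For vectors, $d(\bx,\by)$ is the vector $(d(x_a,y_a))_a$. As $d$ is smooth, we can fix $L$ with $d(x,y)\le L$ and $|d(x,y)-d(x',y)|\le L|x-x'|$ for $x,x',y\in J$. The letter $C$ is a finite constant that may change from line to line. It may depend on $K$, the family, $J$, $\Pi$ and the tuning of the algorithm, but not on $\bmu$, $t$ or $\delta$.

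\section{Lower bound}

For $\bx\in\Domain$ and $\bw\in\R^K_{\ge0}$, define the alternatives to $\bx$ and the information against them by
\[
\Alt(\bx)\triangleq\{\blambda\in\Domain:\pol^*_{\bx}\text{ is not optimal for }\blambda\},
\qquad
D(\bw,\bx)\triangleq\inf_{\blambda\in\Alt(\bx)}\bw^\top d(\bx,\blambda).
\]
The \emph{characteristic time} is given by $T_\F(\bmu)^{-1}=D^*\triangleq\sup_{\bw\in\Pi}D(\bw,\bmu)$.

Call $\blambda\in\Domain$ a \emph{tie} if more than one policy is optimal for it, and let $\Ties$ be the set of ties. It contains the constant vectors. It is compact, being the finite union over pairs of distinct vertices of $\F$ of the sets on which both are optimal.

\begin{lemma}[Tie lemma]\label{lm:ties}
For all $\bx\in\Domain$ and $\bw\in\R^K_{\ge0}$,
\[
D(\bw,\bx)=\min_{\blambda\in\Ties}\bw^\top d(\bx,\blambda).
\]
\end{lemma}

The proof is in Appendix~\ref{app:ties}. A minimum of linear functions is positively homogeneous and superadditive, and a minimum over a fixed set inherits Lipschitz bounds. Hence, for all arguments,
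\begin{align}
D(\bw+\bw',\bx)&\ge D(\bw,\bx)+D(\bw',\bx),\label{eq:super}\\
|D(\bw,\bx)-D(\bw',\by)|&\le L\sum_a w_a|x_a-y_a|+L\|\bw-\bw'\|_1.\label{eq:lip}
\end{align}
In particular $D^*$ is attained, and we fix any maximizer $\bw^*\in\Pi$. Since $\bmu\notin\Ties$, we have $0<D(\bu,\bmu)\le D^*\le L$.

The benchmark for the algorithms is the following bound. Its usual proof is already short, and Appendix~\ref{app:lb} recalls it.

\begin{theorem}[Lower bound; \citealp{garivier,carlsson}]\label{thm:lb}
Let $\delta<1/2$. Every $\delta$-PAC learner that draws its arms from allocations in $\Pi$ satisfies $\E[\tau]\ge T_\F(\bmu)\,\kl(\delta,1-\delta)$.
\end{theorem}

\section{Algorithms}

We now recall the two algorithms and state their guarantees. Both begin with one pull of each arm. After $t\ge K$ rounds, $\bN_t$ is the vector of pull counts and $\hmu_t$ is the vector of empirical means, clipped to $J$. Any measurable choice among maximizers or minimizers is allowed.

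\medskip
\noindent\textbf{Component 1: Stopping rule.} For constants $\alpha\ge0$ and $C_0>0$, let
\[
Z_t\triangleq D(\bN_t,\hmu_t),\qquad c(t,\delta)\triangleq\log\frac{C_0t^\alpha}{\delta},\qquad \tau\triangleq\inf\{t\ge K:Z_t>c(t,\delta)\}.
\]

\noindent\textbf{Component 2: Recommendation rule.} The output is $\pol^*_{\hmu_\tau}$. \citet{carlsson} quote its correctness, for $\alpha>1$ and suitable $C_0$, from \citet{garivier}. That statement is separate from their bounds on $\E[\tau]$, and we do not use it: Theorems~\ref{thm:ctns} and~\ref{thm:cge} hold for all $\alpha$ and $C_0$. To keep the paper self-contained, Appendix~\ref{app:stop} proves correctness for a narrower, explicit range.

\begin{lemma}[Correctness]\label{lm:stop}
If $\alpha\ge K+2$ and $C_0\ge2^Ke^{L(\mu_{\max}-\mu_{\min})}$, then under any sampling rule the probability of stopping with a wrong recommendation is at most $\delta$.
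\end{lemma}

\noindent\textbf{Component 3: Sampling rule.} At each $t\ge K$ the algorithm selects $\bw_t\in\Pi$. It projects $\bw_t$, in a fixed norm, onto $\Pi_t\triangleq\{\bw\in\Pi:\min_aw_a\ge\epsilon_t\}$, where $\epsilon_t=1/(2\sqrt{K^2+t})$. Call the result $\tilde\bw_t$, and put $\tilde\bw_t=\bw_t$ in the finitely many rounds where $\Pi_t$ is empty. The next arm is
\[
A_{t+1}\in\argmin_a\Big(N_{a,t}-\sum_{s=K}^t\tilde w_{a,s}\Big).
\]
The following estimates go back to \citet{garivier} and \citet{degenne} for the simplex. Appendix~\ref{app:track} proves them for $\Pi$. Only CGE needs part (c).

\begin{lemma}[Tracking]\label{lm:track}
Let $\bS_t\triangleq\sum_{s=K}^{t-1}\bw_s$. For any sequence $\bw_s\in\Pi$ and all $t\ge K$,
\[
\text{(a) }\min_aN_{a,t}\ge\frac{\sqrt t}{C},\qquad
\text{(b) }\|\bN_t-\bS_t\|_1\le C\sqrt t,\qquad
\text{(c) }\sum_{s=K}^{t-1}\sum_a\frac{w_{a,s}}{\sqrt{N_{a,s}}}\le C\sqrt t.
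\]
\end{lemma}

\noindent\textbf{Component 3a: CTnS.} This algorithm selects $\bw_t\in\argmax_{\bw\in\Pi}D(\bw,\hmu_t)$.

\begin{theorem}[Upper bound for CTnS]\label{thm:ctns}
Under Assumptions 1--3, in either scenario and for any $\alpha\ge0$ and $C_0>0$, CTnS satisfies
\[
\lim_{\delta\to0}\frac{\E[\tau]}{\log(1/\delta)}=T_\F(\bmu).
\]
More precisely, with $T=T_\F(\bmu)$ and $\ell=\log(1/\delta)$, we have $|\E[\tau]-T\ell|\le CT(T\ell+T^8)^{7/8}$ for all $\delta\in(0,1)$.
\end{theorem}

The proof, in Appendix~\ref{app:ctns}, shows that $|Z_t-tD^*|\le CXt^{7/8}$ for all $t\ge K$, where $X$ is one random variable with a finite eighth moment. Since this holds at every time, it can be evaluated at $\tau$.

\medskip
\noindent\textbf{Component 3b: CGE.} Here $\bw_t$ is the iterate of one AdaGrad instance over $\Pi$. The opponent answers with a best response
\[
\blambda_t\in\argmin_{\blambda\in\Ties}\bw_t^\top d(\hmu_t,\blambda).
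\]
The projection onto the boundary of the normal cone used by \citet{carlsson} is such a point, because that boundary consists of ties. With $f(t)=3\log t+\log\log t$, AdaGrad is then given the gain $\bw\mapsto\bw^\top\bU_t$, where
\[
I_{a,t}\triangleq\{\xi:N_{a,t}\,d(\hat\mu_{a,t},\xi)\le f(t)\},\qquad
U_{a,t}\triangleq\max\Big\{\frac{f(t)}{N_{a,t}},\ \max_{\xi\in I_{a,t}}d(\xi,\lambda_{a,t})\Big\}.
\]
By convexity, the inner maximum is attained at an endpoint of the interval $I_{a,t}$.

\begin{theorem}[Upper bound for CGE]\label{thm:cge}
Under Assumptions 1--3, in either scenario and for any $\alpha\ge0$, $C_0>0$ and $\delta\in(0,1)$, CGE satisfies $\E[\tau]\le T_0(\delta)+16K$, where
\[
T_0(\delta)\triangleq\max\Big\{t\in\mathbb N:t\le T_\F(\bmu)\big(c(t,\delta)+C\sqrt{t\log t}\,\big)\Big\}
\]
and $\max\emptyset=0$. In particular, $\limsup_{\delta\to0}\E[\tau]/\log(1/\delta)\le T_\F(\bmu)$.
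\end{theorem}

The proof is in Appendix~\ref{app:cge}, which also covers best responses that are not ties. The original statement has a further term $O(\sqrt{tQ})$, where $Q$ bounds the gains. We show that the gains are at most $C$, so this term is absorbed.

\section{Conclusions and future directions}

The optimality of both algorithms rests on superadditivity, a global Lipschitz bound, and tracking. The geometry of the optimal policy enters only through the tie lemma. CTnS then needs one moment bound, while CGE needs one union bound and one regret bound.

The tie lemma uses that segments stay inside $\Domain$ and that every tie is a limit of alternatives to every answer. It would be useful to find a substitute for $\epsilon$-good policies, where the regions in which different answers are correct overlap.

\appendix
\part*{Appendix}

\section{Notations}

We draw an infinite i.i.d.\ sequence of rewards for each arm in advance. Let $m_{a,n}$ be the average of the first $n$ rewards of arm $a$, clipped to $J$, so that $\hat\mu_{a,t}=m_{a,N_{a,t}}$. The sampling rules do not involve $\delta$, and we let them continue beyond $\tau$. At time $t$, the symbol $\sum_s$ means $\sum_{s=K}^{t-1}$. The standard facts (F1)--(F4) are stated in Appendix~\ref{app:useful}.

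\section{Lower bound on sample complexity}

\subsection{Alternatives and ties: Proof of Lemma~\ref{lm:ties}}\label{app:ties}

\textbf{Step 1: Every Alternative Lies Beyond a Tie.} Let $\blambda\in\Alt(\bx)$, and suppose that the segment from $\bx$ to $\blambda$ contains no tie. It is then partitioned by the finitely many closed sets on which a given vertex of $\F$ is optimal. By connectedness, one vertex is the unique optimum on the whole segment. This is impossible, because $\pol^*_{\bx}$ is optimal for $\bx$ and not for $\blambda$. So the segment contains a tie $\blambda'$. Each $\lambda'_a$ lies between $x_a$ and $\lambda_a$, hence $\bw^\top d(\bx,\blambda')\le\bw^\top d(\bx,\blambda)$ by (F1).

\medskip
\noindent\textbf{Step 2: Every Tie is a Limit of Alternatives.} A tie $\blambda$ has an optimal policy $\pol\ne\pol^*_{\bx}$. The vector $\bv=\pol-\pol^*_{\bx}$ is non-zero, sums to zero, and satisfies $\blambda^\top\bv\ge0$. Put $z_a=\mu_{\max}$ if $v_a>0$ and $z_a=\mu_{\min}$ otherwise, so that $\bz^\top\bv>0$. Then $(1-\gamma)\blambda+\gamma\bz\in\Alt(\bx)$ for all $\gamma\in(0,1]$. Letting $\gamma\to0$ gives $D(\bw,\bx)\le\bw^\top d(\bx,\blambda)$. \qed

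\subsection{Change of measure: Proof of Theorem~\ref{thm:lb}}\label{app:lb}

We may assume $\E[\tau]<\infty$. For $\blambda\in\Alt(\bmu)\setminus\Ties$, applying (F3) to the event that $\pol^*_{\bmu}$ is recommended gives $\E[\bN_\tau]^\top d(\bmu,\blambda)\ge\kl(\delta,1-\delta)$. Such $\blambda$ are dense in $\Alt(\bmu)$, because that set is open in $\Domain$ and $\Ties$ lies in finitely many hyperplanes. By convexity $\E[\bN_\tau]/\E[\tau]\in\Pi$. Therefore $\kl(\delta,1-\delta)\le D(\E[\bN_\tau],\bmu)\le\E[\tau]D^*$. \qed

\medskip
If a learner only keeps $\bN_t$ within a bounded distance of $t\Pi$, as tracking does, then by \eqref{eq:lip} the same bound holds up to an additive term independent of $\delta$.

\section{Upper bounds on sample complexity}

\subsection{Stopping criterion: Proof of Lemma~\ref{lm:stop}}\label{app:stop}

We use the classical likelihood-ratio argument on a grid. Fix $t\ge K$, and let $\bar R_a$ be the unclipped average reward of arm $a$ at time $t$. For fixed $\bx\in\Domain$, the likelihood ratio $M_t(\bx)$ of $\bx$ against $\bmu$ has mean one. In the notation of (F1),
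\[
\log M_t(\bx)=\sum_aN_{a,t}\big[d(x_a,\mu_a)+(\theta_{x_a}-\theta_{\mu_a})(\bar R_a-x_a)\big].
\]
Let $g=\mu_{\max}-\mu_{\min}$. The grid $\Domain\cap(\bmu+\frac gt\mathbb Z^K)$ has at most $(2t)^K$ points. Round $\hmu_t$ towards $\bmu$ to a grid point $\bx$. Each $x_a$ lies between $\mu_a$ and $\bar R_a$, so the second term in the bracket is non-negative, and $\log M_t(\bx)\ge\bN_t^\top d(\hmu_t,\bmu)-Lg$.

If the learner stops at $t$ and errs, then $\bmu\in\Alt(\hmu_t)$, so $\bN_t^\top d(\hmu_t,\bmu)\ge Z_t>c(t,\delta)$. By Markov's inequality and a union bound over times and grid points, the error probability is at most
\[
\sum_{t\ge2}(2t)^Ke^{Lg-c(t,\delta)}\le\delta\sum_{t\ge2}t^{-2}\le\delta.\tag*{$\square$}
\]

\subsection{Tracking: Proof of Lemma~\ref{lm:track}}\label{app:track}

\textbf{Step 1: Rounding.} Let $\bW_t=\boldsymbol 1+\sum_s\tilde\bw_s$, so that $\bN_K=\bW_K$. The arm $A_{t+1}$ minimizes $N_{a,t}-W_{a,t+1}$. These numbers sum to $-1$, so their minimum is negative. By induction $N_{a,t}-W_{a,t}\le1$ for all $a$ and $t$. The latter differences sum to zero, and $N_{a,t}\ge1$, so
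\begin{equation}\label{eq:round}
|N_{a,t}-W_{a,t}|\le K-1,\qquad W_{a,t+1}\le N_{a,t}+K\le(K+1)N_{a,t}.
\end{equation}

\noindent\textbf{Step 2: Projection.} In all but at most $C$ rounds $\epsilon_s\le\rho$, and then $\bw_s+(\epsilon_s/\rho)(\bu-\bw_s)\in\Pi_s$. In those rounds $\tilde w_{a,s}\ge\epsilon_s$ and $\|\tilde\bw_s-\bw_s\|_1\le C\epsilon_s$. Summing gives $W_{a,t}\ge\sqrt t/C$ and $\sum_s\|\tilde\bw_s-\bw_s\|_1\le C\sqrt t$. With \eqref{eq:round}, this proves (a) and (b). In (c), replacing $\bw_s$ by $\tilde\bw_s$ costs at most $C\sqrt t$, and the resulting sum is bounded by telescoping:
\[
\frac{\tilde w_{a,s}}{\sqrt{N_{a,s}}}\le\sqrt{K+1}\,\frac{W_{a,s+1}-W_{a,s}}{\sqrt{W_{a,s+1}}}\le2\sqrt{K+1}\,\big(\sqrt{W_{a,s+1}}-\sqrt{W_{a,s}}\big).\tag*{$\square$}
\]

\subsection{Upper bound for CTnS}\label{app:ctns}

\begin{proof}[Proof of Theorem~\ref{thm:ctns}]
\textbf{Step 1: One Random Variable.} Let $X=1+\sup_{a,n}n^{1/4}|m_{a,n}-\mu_a|$. Bounding the supremum by a sum and using (F2),
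\[
\E[(X-1)^8]\le\sum_{a,n}n^2\cdot Cn^{-4}\le C.
\]
By Lemma~\ref{lm:track}(a), $e_t\triangleq\|\hmu_t-\bmu\|_\infty\le CXt^{-1/8}$ for all $t\ge K$.

\medskip
\noindent\textbf{Step 2: Linear Growth of the Statistic.} By \eqref{eq:lip} and the choice of $\bw_s$,
\[
D(\bw_s,\bmu)\ge D(\bw_s,\hmu_s)-Le_s\ge D(\bw^*,\hmu_s)-Le_s\ge D^*-2Le_s.
\]
By convexity $\bS_t\in(t-K)\Pi$. Together with \eqref{eq:super}, this gives
\[
(t-K)D^*\ge D(\bS_t,\bmu)\ge\sum_sD(\bw_s,\bmu)\ge(t-K)D^*-2L\sum_se_s.
\]
Also $|Z_t-D(\bS_t,\bmu)|\le Lte_t+C\sqrt t$, by \eqref{eq:lip} and Lemma~\ref{lm:track}(b). Hence, by Step 1,
\begin{equation}\label{eq:path}
|Z_t-tD^*|\le CXt^{7/8}\qquad\text{for all }t\ge K.
\end{equation}

\noindent\textbf{Step 3: Evaluation at the Stopping Time.} We have $|c(t,\delta)-\ell|\le Ct^{7/8}$, so \eqref{eq:path} shows that $\tau<\infty$ almost surely. At time $\tau$ the statistic exceeds the threshold, and at time $\tau-1$ it does not. Using \eqref{eq:path} at these two times and multiplying by $T=1/D^*$ gives
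\begin{equation}\label{eq:tau}
|\tau-T\ell|\le CTX\tau^{7/8}.
\end{equation}
(If $\tau=K$, the upper bound on $\tau$ in \eqref{eq:tau} holds because $KD^*\le C$.) It follows that $\tau\le\max\{2T\ell,(2CTX)^8\}$, so $\E[\tau]\le C(T\ell+T^8)$. Taking expectations in \eqref{eq:tau} and applying H\"older's inequality,
\[
|\E[\tau]-T\ell|\le CT\,\E[X^8]^{1/8}\,\E[\tau]^{7/8}\le CT(T\ell+T^8)^{7/8}.\qedhere
\]
\end{proof}

\subsection{Upper bound for CGE}\label{app:cge}

\begin{proof}[Proof of Theorem~\ref{thm:cge}]
\textbf{Step 1: Size of the Gains.} Lemma~\ref{lm:track}(a) gives $f(s)/N_{a,s}\le C$. By (F1), all the intervals $I_{a,s}$ therefore lie in one compact interval of means, on which $d$ is Lipschitz. Again by (F1), every $\xi\in I_{a,s}$ satisfies $|\xi-\hat\mu_{a,s}|\le\sqrt{2\sigma^2f(s)/N_{a,s}}$. Thus
\begin{equation}\label{eq:gain}
0\le U_{a,s}\le d(\hat\mu_{a,s},\lambda_{a,s})+C\sqrt{f(s)/N_{a,s}}\le C.
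\end{equation}

\noindent\textbf{Step 2: A Union Bound.} Fix $t\ge K$. Let $r=\sqrt{t\log t}$ and $h=\lceil r\rceil$, so that $\sqrt t\le h\le t$. Define
\[
\event_t\triangleq\{n\,d(m_{a,n},\mu_a)\le f(\max\{n,h\})\text{ for all }a\text{ and }n\ge1\}.
\]
By (F2) and $e^{-f(n)}=1/(n^3\log n)$,
\[
P(\event_t^c)\le\frac{2K}{\log h}\Big(\frac1{h^2}+\sum_{n>h}\frac1{n^3}\Big)\le\frac{3K}{h^2\log h}\le\frac{6K}{t\log^2t}.
\]
Since $\sum_{t\ge2}1/(t\log^2t)\le1/(2\log^22)+1/\log2<5/2$, these probabilities sum to at most $15K$. On $\event_t$, for $K\le s\le t$, the bound $N_{a,s}\le s$ and (F1) give
\begin{equation}\label{eq:good}
|\hat\mu_{a,s}-\mu_a|\le\sqrt{2\sigma^2f(t)/N_{a,s}},\qquad\text{and}\qquad\mu_a\in I_{a,s}\ \text{ if }s\ge h.
\end{equation}

\noindent\textbf{Step 3: Linear Growth of the Statistic.} On $\event_t$, using $f(t)\le4\log t$,
\begin{align*}
Z_t&\ge D(\bS_t,\bmu)-Cr&&\text{by \eqref{eq:lip}, \eqref{eq:good}, Lemma~\ref{lm:track}(b)}\\
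&\ge\textstyle\sum_sD(\bw_s,\bmu)-Cr&&\text{by \eqref{eq:super}}\\
&\ge\textstyle\sum_sD(\bw_s,\hmu_s)-Cr&&\text{by \eqref{eq:lip}, \eqref{eq:good}, Lemma~\ref{lm:track}(c)}\\
&\ge\textstyle\sum_s\bw_s^\top\bU_s-Cr&&\text{by the choice of $\blambda_s$, \eqref{eq:gain}, Lemma~\ref{lm:track}(c)}\\
&\ge\textstyle\sum_s(\bw^*)^\top\bU_s-Cr&&\text{by (F4) and \eqref{eq:gain}.}
\end{align*}
All terms of the last sum are non-negative. For $s\ge h$ we have $\mu_a\in I_{a,s}$ for every $a$, and $\blambda_s$ is a tie. So Lemma~\ref{lm:ties} gives
\begin{equation}\label{eq:opt}
(\bw^*)^\top\bU_s\ge(\bw^*)^\top d(\bmu,\blambda_s)\ge D^*,
\end{equation}
whether or not the empirical policy is correct. As $\max\{h,K\}D^*\le Cr$, we conclude that $Z_t\ge tD^*-Cr$ on $\event_t$.

\medskip
\noindent\textbf{Step 4: Summing the Tail.} If $\event_t$ holds and $\tau>t$, then $tD^*-Cr\le c(t,\delta)$, and so $t\le T_0(\delta)$. Therefore
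\[
\E[\tau]=\sum_{t\ge0}P(\tau>t)\le K+T_0(\delta)+\sum_{t\ge K}P(\event_t^c)\le T_0(\delta)+16K.
\]
The asymptotic claim follows because $c(t,\delta)+Cr=\log(1/\delta)+o(t)$, where the last term does not depend on $\delta$.
\end{proof}

\noindent\textbf{Other best responses.} If $\bw_s$ has zero coordinates, a minimizer of $\bw_s^\top d(\hmu_s,\cdot)$ over the closure of $\Alt(\hmu_s)$ need not be a tie. Allowing such a $\blambda_s$ affects only the last inequality of \eqref{eq:opt}. On $\event_t$ and for $h\le s\le t$, we have $\mu_a\in I_{a,s}$, so $\|\hmu_s-\bmu\|_\infty^2\le Cf(s)/\sqrt s$. By Assumption 3 there is thus a deterministic $s_0(\bmu)$ such that $\Alt(\hmu_s)=\Alt(\bmu)$ once $s\ge\max\{h,s_0(\bmu)\}$, and then \eqref{eq:opt} holds by the definition of $D^*$. Theorem~\ref{thm:cge} therefore remains true with $C+Ls_0(\bmu)$ in place of $C$ and with the same term $16K$. Such an instance-dependent constant in $T_0(\delta)$ is permitted by the original statement.

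\section{Useful definitions and results}\label{app:useful}

\begin{description}[leftmargin=0pt]
\item[(F1) Divergence.] Write the densities of the family as $e^{\theta y-b(\theta)}$, and let $\theta_x$ be the parameter with mean $x$, which increases with $x$. Under Assumption 1, $\theta$ ranges over $\R$ and the means form an open interval. On it,
\[
d(x,y)=(\theta_x-\theta_y)x-b(\theta_x)+b(\theta_y)\ge\frac{(x-y)^2}{2\sigma^2}.
\]
The function $d$ is smooth and is convex in $x$. It increases as either argument moves away from the other, and it tends to infinity as $y$ approaches an end of the interval.

\item[(F2) Averages of a fixed sample.] For every arm $a$, every $n\ge1$ and every $y>0$,
\[
\E[(m_{a,n}-\mu_a)^8]\le Cn^{-4},\qquad P\big(n\,d(m_{a,n},\mu_a)>y\big)\le2e^{-y}.
\]
For the unclipped average these are the moment bound for a $\sigma^2/n$-sub-Gaussian variable and Chernoff's bound. Clipping only moves the average towards $\mu_a$.

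\item[(F3) Change of measure] \citep[Lemma~1]{kaufmann}. For instances $\bmu$ and $\blambda$ of the family, an almost surely finite stopping time $\tau$, and an event $\event$ determined by the history up to $\tau$,
\[
\E_{\bmu}[\bN_\tau]^\top d(\bmu,\blambda)\ge\kl\big(P_{\bmu}(\event),P_{\blambda}(\event)\big).
\]

\item[(F4) Regret of AdaGrad] \citep[Theorem~5]{duchi}. Run diagonal AdaGrad, in mirror-descent form with step size $\eta>0$, on a closed convex set $\Pi\subseteq\Delta_{K-1}$. For any gain vectors $\bU_1,\dots,\bU_n\in[0,Q]^K$ and any $\bw\in\Pi$, its iterates satisfy
\[
\sum_{i=1}^n(\bw-\bw_i)^\top\bU_i\le\Big(\eta+\frac1{2\eta}\Big)\sum_a\Big(\sum_{i=1}^nU_{a,i}^2\Big)^{1/2}\le\Big(\eta+\frac1{2\eta}\Big)KQ\sqrt n.
\]
Our proof uses only that the regret is $O(\sqrt n)$ for bounded gains.
\end{description}

\end{document}
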